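\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\mathbf{prox}}

\begin{document}

\title{Proximal Incremental Aggregated Gradient Algorithms on Convex Sums of Nonconvex Functions:\\ The Price of Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Sun, Li and Liao proved an $O(1/k)$ rate for the proximal incremental aggregated gradient algorithm when the sum of the smooth components is convex, although the components need not be. Their proof needs a boundedness assumption. We ask which random orders of the components allow this assumption to be removed, leaving a dimension-free bound in terms of the initial distance to a minimizer.

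We answer this for constant stepsizes and all stationary ergodic orders with finite mean waiting times: such an $O(1/k)$ bound holds for some stepsize if and only if the indices are independent. For every other such order and every constant stepsize, there is a smooth problem in $\ell^2$, fixed before the indices are drawn, on which with high probability the rate is polynomially slower and the iterates go to infinity. For random reshuffling, with total smoothness constant $L$ and small stepsize $\gamma$, the worst-case rate is $k^{-1+\Theta((\gamma L)^4)}$, and the best stepsize $\gamma\le 1/L$ for horizon $k$ gives $\Theta(L(\log k)^{1/4}/k)$. The results cover SAG and SAGA. The constants depend on the order and on the number of components.
\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{model}
\min_x\Big\{F(x)=f(x)+g(x)\Big\},\qquad f=\sum_{i=1}^m f_i,\quad m\ge2,
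\end{equation}
on a real Hilbert space. We call it \emph{admissible} if each $\nabla f_i$ is $L_i$-Lipschitz with $\sum_iL_i\le L$, the sum $f$ is convex, $g$ is proper, closed and convex, and $F$ has a minimizer. The components $f_i$ may be nonconvex.

In $\RR^n$, this is the setting of the sublinear rate of Sun, Sun, Li and Liao \cite[Section 4.2]{sun}. They show that the proximal incremental aggregated gradient algorithm (PIAG) with bounded delays has error $O(1/k)$, provided that the proximal map is bounded or, in the deterministic case, that $F$ is coercive. Their constant involves a bound on the whole sequence of iterates. The proximal gradient method needs no such assumption, and its constant involves only the initial distance to a minimizer. It is natural to hope that visiting the components in random order gives PIAG the same guarantee. We determine for which stationary orders this hope is correct.

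\subsection{The algorithm}
A \emph{sampling rule} is a random sequence $(i_k)_{k\ge1}$ in $[m]=\{1,\dots,m\}$ whose law does not depend on the problem. All gradients are evaluated at $x^0$, and at time $k\ge1$ the stored gradient of $f_{i_k}$ is replaced by $\nabla f_{i_k}(x^k)$. Let $k-\tau_{i,k}$ be the last time in $[0,k]$ at which $\nabla f_i$ was evaluated. For a stepsize $\gamma>0$ and a fixed weight $\theta\ge1$, the iteration is
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
G^k=\sum_{i=1}^m\nabla f_i(x^{k-\tau_{i,k}}),\qquad G^{-1}=G^0,\\[2pt]
v^k=G^k+(\theta-1)(G^k-G^{k-1}),\\[2pt]
x^{k+1}=\prox_{\gamma g}[x^k-\gamma v^k].
\end{array}\right.
\end{equation}

\subsection{Literature review}
\textit{Deterministic orders.} The aggregated gradient method is due to Blatt, Hero and Gauchman \cite{blatt}, and linear rates under strong convexity are given in \cite{gop,vanli}. The works closest to ours are \cite{sun} and Feyzmahdavian and Johansson \cite{fj}. The latter prove an $O(1/k)$ bound for all bounded delays without a boundedness assumption, but they assume that every $f_i$ is convex. Kim, Cha and Yun \cite{kim} show that nonconvex components slow down the incremental gradient method without aggregation on strongly convex sums.

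\textit{Random orders.} SAG \cite{sag} and SAGA \cite{saga} have $O(1/k)$ rates for averaged iterates under independent sampling when the components are convex. General weights $\theta$ are studied in \cite{driggs}. Aggregated methods have also been analyzed under reshuffling \cite{ying} and Markov sampling \cite{even}. For convex sums of nonconvex functions, variance-reduced methods with independent sampling are analyzed in \cite{shalev,allenzhu}. Oracle lower bounds are proved in \cite{zhou}, but they do not distinguish between sampling rules. De Sa \cite{desa} gave examples in which reshuffling is worse than independent sampling for the plain stochastic gradient method. We know of no published result in which dependence between random indices changes the exponent of an aggregated method.

Three ideas are borrowed. The Lyapunov function $W_k$ below is a geometrically weighted form of the one in \cite{sun}. The correction $E_k$ follows the Poisson equation method of stochastic approximation \cite{bmp}. Making the iterate store the samples, so that the objective can react to them, is a device from lower bounds on generalization \cite{ssk}.

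\subsection{Relations with existing algorithms}
The choice $\theta=1$ in \eqref{alg} is PIAG, which is called SAG when the order is random. The choice $\theta=m$ is SAGA. The main sampling rules are the following.

\medskip
E.1. \textit{Independent sampling}: the $i_k$ are i.i.d., and each index has positive probability.

\medskip
E.2. \textit{Random reshuffling}: the sequence is a concatenation of independent uniform permutations of $[m]$.

\medskip
E.3. \textit{Markov sampling}: $(i_k)$ is a stationary, irreducible and aperiodic Markov chain on $[m]$ that is not i.i.d. This models a token walking on a network.

\medskip
E.4. \textit{Cyclic order}: $i_k\equiv k\pmod m$.

\subsection{Contribution}
All statements concern admissible problems, constant stepsizes and bounds that are uniform in the dimension.

\textbf{I. A lower bound for dependent rules.} Every stationary ergodic rule with finite mean waiting times that is not i.i.d.\ loses a power of $k$, however small the stepsize. The same holds for E.2 and E.4. The hard problem has $g=0$ and is fixed before the indices are drawn (Theorem \ref{th-lower}).

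\textbf{II. A characterization.} Independent sampling with a small stepsize keeps the rate $O(1/k)$ for the last iterate. Among stationary ergodic rules with finite mean waiting times, no other rule does (Theorems \ref{th-upper} and \ref{th-iff}).

\textbf{III. Matching bounds.} For E.2 and E.3 and small $\gamma L$, the loss in the exponent has exact order $(\gamma L)^4$. Tuning the stepsize to the horizon leaves a loss of exact order $(\log k)^{1/4}$ (Theorem \ref{th-tuned}).

\begin{table}[h]
\centering
\caption{Worst-case expected error from unit initial distance. The constants depend on $m$, $\theta$ and the rule.}
\medskip
\begin{tabular}{|l|c|c|}
\hline
Rule & Small fixed $\gamma$ & Best $\gamma\le1/L$ for horizon $k$\\
\hline
E.1 & $\Theta(\gamma^{-1})\,k^{-1}$ & $\Theta(L/k)$\\
\hline
E.2, E.3 & $\Theta(\gamma^{-1})\,k^{-1+\Theta((\gamma L)^4)}$ & $\Theta(L(\log k)^{1/4}/k)$\\
\hline
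\end{tabular}
\end{table}

\section{Preliminaries}
Write $\Delta^k=x^{k+1}-x^k$ and $\cF_k=\sigma(i_1,\dots,i_k)$, with $\cF_0$ trivial. Then $x^{k+1}$ is $\cF_k$-measurable. For fixed $m$, $\theta$, $L$ and sampling rule, define
\[
\cE_k(\gamma):=\sup\big\{\EE F(x^k)-\min F\big\}.
\]
The supremum is over all admissible problems on all Hilbert spaces and all $x^0$ within distance $1$ of a minimizer. The letters $c,C$ denote positive constants that depend only on $m$, $\theta$ and the rule.

We use two scalings. Multiplying all functions by $\gamma$ turns the stepsize into $1$ and $L$ into $\gamma L$. Replacing each function $h$ by $h(R\,\cdot)/R^2$ preserves the constants $L_i$, divides the iterates by $R$ and divides the errors by $R^2$.

The \emph{waiting time} for index $i$ and the \emph{holding time} of the gradient computed at time $k$ are
\[
b_{i,k}:=\min\{r\ge1:i_{k+r}=i\},\qquad \nu_k:=b_{i_k,k}.
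\]
They satisfy
\begin{equation}\label{wait}
b_{i,k}=b_{i,k-1}-1+\nu_k\one\{i_k=i\}.
\end{equation}

\begin{definition}
A rule is \emph{ergodic} if its law is absolutely continuous with respect to the law of a stationary ergodic sequence with $\EE b_{i,0}<\infty$ for all $i$. We call that sequence its \emph{stationary version}. The rule is \emph{dependent} if its stationary version is not i.i.d.
\end{definition}

Rules E.1--E.4 are ergodic. For E.2 and E.4, the stationary version is obtained by discarding a uniformly random number, between $0$ and $m-1$, of initial indices. It is ergodic because the blocks of length $m$ are i.i.d. Its waiting times are bounded, so it is not i.i.d. Thus E.2--E.4 are dependent.

\begin{definition}
A rule is \emph{mixing} if there are $C_0>0$ and $\varrho\in(0,1)$ such that, for all $i,j\in[m]$, $r\ge0$ and $0\le s\le k$,
\begin{itemize}
\item[\emph{(M1)}] $\PP(b_{i,k}>r\mid\cF_k)\le C_0\varrho^{2r}$;
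\item[\emph{(M2)}] $|\EE(b_{i,k}\mid\cF_s)-\EE b_{i,k}|\le C_0\varrho^{2(k-s)}$;
\item[\emph{(M3)}] $\EE b_{i,k}-\EE b_{j,k}$ does not depend on $k$.
\end{itemize}
\end{definition}

Rules E.1 and E.3 are mixing, because they are stationary and a finite irreducible aperiodic chain has geometric hitting-time tails and converges geometrically. For E.2 we have $b_{i,k}\le2m$, the variable $b_{i,k}$ is independent of $\cF_s$ when $s\le k-m$, and $\EE b_{i,k}$ does not depend on $i$. So E.2 is mixing as well.

\section{Lower bounds under dependent sampling}
\subsection{Technical lemma}
The gradient computed at time $k$ eventually enters the iterates with total weight $\nu_k$. Suppose that each component carries a force chosen from the recent indices, and that these forces sum to zero. Under a dependent rule they can still produce a net motion.

\begin{lemma}\label{le-drift}
For every ergodic dependent rule, there are $r\ge1$, $\mu\in(0,1]$ and a map $q:[m]^r\to[-1,1]^m$ with $\sum_iq_i\equiv0$ such that the stationary version satisfies
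\[
\EE\big[\nu_k\,q_{i_k}(i_{k-r},\dots,i_{k-1})\big]\ge\mu\qquad(k>r).
\]
\end{lemma}

\subsection{Loss of the $O(1/k)$ rate}
\begin{theorem}\label{th-lower}
Let the rule be ergodic and dependent. There is $c>0$ such that the following hold for all $L,\gamma>0$, with $\lambda=\min\{\gamma L,1\}$.
\begin{itemize}
\item[\emph{(i)}] For every $\delta\in(0,1)$, there are an admissible problem on $\ell^2$ with $g=0$, a point $x^0$ and a number $a>0$ such that, with probability at least $1-\delta$,
\[
\|x^k\|\to\infty\qquad\text{and}\qquad F(x^k)-\min F\ge a\,k^{-1+c\lambda^4}\quad\text{for all }k\ge1.
\]
\item[\emph{(ii)}] For all $k\ge1$, we have $\cE_k(\gamma)\ge c\gamma^{-1}k^{-1+c\lambda^4}$.
\end{itemize}
\end{theorem}

The difficulty is that the functions see only the iterate, not the indices. In the construction, one coordinate at a time serves as a clock and slides down a slope at some speed $\sigma$. Its motion lets the components write each sampled index into unused coordinates, with marks of size about $\lambda\sigma$. Different histories then lead to separated points, so smooth bumps can apply the forces of Lemma \ref{le-drift} with size about $\lambda^2\sigma$. These forces lift $N$ later clocks at once. Each clock is lifted $N$ times and receives a share $N^{-1/2}$ each time. The process therefore grows once $\lambda^2\sqrt N$ is large, which explains the fourth power.

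\begin{remark}
Under E.2 with $\theta=1$, every run is a run of exact PIAG with bounded delays. Part (i) shows that, in Hilbert space, the boundedness assumption of \cite{sun} and the componentwise convexity of \cite{fj} cannot both be dropped, even for a typical reshuffled order. The line search of \cite[Section 5]{sun} does not help. When $g=0$ and $v^k\ne0$, its test accepts exactly the stepsizes up to a fixed threshold, so it runs with a constant stepsize.
\end{remark}

\begin{remark}
Part (ii) also holds in finite dimensions that grow with $k$. Restrict the hard problem to the span of the finitely many points reachable in $k$ steps, and add to $g$ the indicator of a large ball. The first $k$ iterates do not change, and the proximal map becomes bounded. Hence the constant in \cite[Theorem 4]{sun} cannot be bounded in terms of $m$, $L$, $\gamma$, the delay bound and the initial distance alone.
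\end{remark}

\section{Convergence rates under mixing rules}
For the Lyapunov functions, normalize $\gamma=1$ and $\min F=F(0)=0$. For a differentiable function $h$, put $H_h(x)=h(0)-h(x)+\langle\nabla h(x),x\rangle$. For $k\ge1$, define
\begin{gather*}
d_{i,k}:=\nabla f_i(x^k)-\nabla f_i(x^{k-1-\tau_{i,k-1}}),\\
E_k:=\sum_i(b_{i,k-1}-\theta)d_{i,k},\qquad h_k:=\sum_i(\EE b_{i,k-1}-\theta)f_i.
\end{gather*}
With $Q_k:=\sum_{j=0}^k\varrho^{k-j}\EE\|\Delta^j\|^2$ and $X_k:=(\EE\|x^k\|^2)^{1/2}$, set
\[
W_k:=\EE F(x^k)+\tfrac18Q_{k-1},\qquad
V_k:=\EE\big[\tfrac12\|x^k\|^2+\langle E_k,x^k\rangle-H_{h_k}(x^k)\big].
\]

\subsection{Technical lemma}
\begin{lemma}\label{le-lyap}
Let the rule be mixing, and let the problem be admissible and normalized as above. Put $\kappa=0$ under E.1 and $\kappa=L^2$ otherwise. There are $c,C>0$ such that, if $L\le c$, then for all $k\ge1$,
\begin{align}
Q_k&\le C(W_k-W_{k+1}),\label{lyap-a}\\
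|V_k-\tfrac12X_k^2|&\le CL(X_k^2+Q_{k-1}),\label{lyap-b}\\
V_{k+1}-V_k+W_{k+1}&\le CQ_k+C\kappa X_k\sqrt{Q_k}.\label{lyap-c}
\end{align}
\end{lemma}

A direct bound on the gradient error would give $L$ in place of $\kappa$. The corrections in $V_k$, together with the randomness of the order, remove this first-order term.

\subsection{Sublinear rates without boundedness}
\begin{theorem}\label{th-upper}
Let the rule be mixing. There are $c,C>0$ such that, for $0<\gamma\le c/L$ and $k\ge1$,
\[
\cE_k(\gamma)\le C\gamma^{-1}k^{-1+C(\gamma L)^4}.
\]
Under E.1 and for the same stepsizes, $1/(4\gamma k)\le\cE_k(\gamma)\le C/(\gamma k)$.
\end{theorem}

\subsection{Characterization and the best stepsize}
\begin{theorem}\label{th-iff}
Let $(i_k)$ be stationary and ergodic, with $\EE b_{i,0}<\infty$ for all $i$. Fix $\theta\ge1$ and $L>0$. The following are equivalent:
\begin{itemize}
\item[\emph{(a)}] the indices are i.i.d.;
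\item[\emph{(b)}] $\cE_k(\gamma)=O(1/k)$ for every sufficiently small $\gamma>0$;
\item[\emph{(c)}] $\cE_k(\gamma)=O(1/k)$ for some $\gamma>0$.
\end{itemize}
\end{theorem}

A smaller stepsize improves the exponent but worsens the factor $\gamma^{-1}$. The two effects balance at $\gamma L$ of order $(\log k)^{-1/4}$.

\begin{theorem}\label{th-tuned}
Under E.2 or E.3, there are $c,C>0$ such that, for all $k\ge3$,
\[
c\,\frac{L(\log k)^{1/4}}{k}\le\inf_{0<\gamma\le1/L}\cE_k(\gamma)\le C\,\frac{L(\log k)^{1/4}}{k}.
\]
The lower bound holds for every ergodic dependent rule.
\end{theorem}

\section{Conclusion}
For constant stepsizes and stationary ergodic orders with finite mean waiting times, the sublinear rate of \cite{sun} extends to a dimension-free $O(1/k)$ bound in the initial distance exactly when the sampling is independent. For reshuffling and Markov sampling, we have found the order of the loss.

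The result limits what can be proved and does not predict typical performance, since the constructed loss in the exponent is numerically very small. We have not determined how the constants depend on $m$. We make no claim for a fixed finite dimension or for varying stepsizes, and we do not claim that the fourth power is sharp for rules that are not mixing.

\newpage
\appendix
\section{Supplementary materials}

\subsection*{Proof of Lemma \ref{le-drift}}
Extend the stationary version to all $k\in\mathbb Z$, and let $\cG_k=\sigma(i_j:j\le k)$. Define the integrable variables
\[
B_{i,k}=\EE(b_{i,k}\mid\cG_k),\qquad
w_{i,k}=\EE(\nu_k\one\{i_k=i\}\mid\cG_{k-1})=\EE(B_{i,k}\one\{i_k=i\}\mid\cG_{k-1}).
\]
Suppose that the conclusion fails. Since $q$ can be replaced by $-q$, the expectation in the lemma is then zero for every $r$ and $q$. Take $q_i=-q_j$ to be the indicator of a word of length $r$, with all other entries zero. Then $w_{i,k}-w_{j,k}$ has integral zero over every cylinder in $\cG_{k-1}$. Hence $w_{i,k}=w_k$ does not depend on $i$, and \eqref{wait} gives
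\begin{equation}\label{mart}
\EE(B_{i,k}\mid\cG_{k-1})=B_{i,k-1}-1+w_k.
\end{equation}

Thus $B_{i,k}-B_{j,k}$ is a stationary martingale. It is bounded in $L^1$, so it converges almost surely. Its increments tend to zero and are identically distributed, so they vanish. By ergodicity, it is a deterministic constant.

We can therefore write $B_{i,k}=\beta_i+u_k$, with constants $\beta_i$ and a stationary integrable sequence $(u_k)$. The function $s\mapsto\sum_i1/(\beta_i+s)$ decreases from $\infty$ to $0$ on $(-\min_i\beta_i,\infty)$. After moving a constant between $\beta_i$ and $u_k$, we may assume that the numbers $\pi_i=1/\beta_i$ are positive and sum to $1$. Then
\[
w_k=\sum_i\pi_iw_{i,k}=1+\EE(\pi_{i_k}u_k\mid\cG_{k-1}).
\]
Substituting this into \eqref{mart} yields
\[
u_{k-1}=\EE\big((1-\pi_{i_k})u_k\mid\cG_{k-1}\big).
\]
So $\EE|u_{k-1}|\le(1-\min_i\pi_i)\EE|u_k|$, and stationarity forces $u_k=0$. It follows that $w_k=1$ and $\PP(i_k=i\mid\cG_{k-1})=\pi_i$. The sequence is i.i.d., which is a contradiction. \qed

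\subsection*{Proof of Theorem \ref{th-lower}}
Normalize $\gamma=1$, so that $\lambda=\min\{L,1\}$. We first prescribe the vectors that the algorithm receives and study the resulting points. We then construct functions that have these vectors as gradients. The construction has a parameter $K\in\{0,1,\dots,\infty\}$, which is infinite for (i) and finite for (ii).

\medskip\noindent\textbf{Step 1: parameters.}
Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Let $C_1\ge1$ be the constant of Step 6, which depends only on $\chi$. With $r,\mu,q$ from Lemma \ref{le-drift}, put
\[
\eta=\frac{\lambda}{C_1m},\qquad N=\Big\lceil\Big(\frac{128}{\mu\eta^2}\Big)^2\Big\rceil,\qquad q_{i,k}=q_i(i_{k-r},\dots,i_{k-1}).
\]
Then $1/N\ge c\lambda^4$. By Birkhoff's ergodic theorem and absolute continuity, almost surely the following hold for all large integers $t$:
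\begin{itemize}
\item[(G1)] every index occurs in each of the time intervals $[2t,3t)$ and $[3t,4t)$;
\item[(G2)] $\sum_{k=t}^{2t-1}\nu_kq_{i_k,k}\ge\mu t/2$.
\end{itemize}
Choose an integer $T_*>\max\{r,\theta\}$ such that, with probability at least $1-\delta$, they hold for all $t\ge T_*$. Call such index sequences \emph{good}. The number $T_*$ does not depend on $\lambda$. Set
\[
T=\max\{T_*,N\},\qquad T_n=4^nT,\qquad D_n=2^{n/N},\qquad\sigma_n=D_n/T_n.
\]
Then $\sigma_{n+1}\le\sigma_n/2$ and
\begin{equation}\label{Tlarge}
T\ge\max\{\theta,\ 1/\eta,\ 2/(\mu\eta^2)\}.
\end{equation}
\emph{Stage} $0$ is the time interval $[0,T_1)$, and stage $n\ge1$ is $[T_n,T_{n+1})$. From now on, all index sequences are good.

\medskip\noindent\textbf{Step 2: the prescribed run.}
The space $\ell^2$ has three kinds of coordinates: \emph{clocks} $z_j$, \emph{flags} $y_n$ and \emph{records} $\zeta_{n,t,i}$. Here $j,n\ge0$ and $t\ge4T_n$ are integers, and $i\in[m]$ is read modulo $m$. The corresponding unit vectors are $\mathbf z_j$, $\mathbf y_n$ and $\mathbf e_{n,t,i}$. Define
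\[
f(x)=\sum_{j\ge0}\varphi_{\min\{j,K\}}(z_j),\qquad
\varphi_n(z)=\int_0^{z}\min\{\eta\max\{s,0\},\sigma_n\}\,ds.
\]
This function is convex, its gradient is $\eta$-Lipschitz, and $\min f=f(0)=0$. By \eqref{Tlarge},
\begin{equation}\label{slope}
0\le\varphi_n'\le\sigma_n,\qquad\varphi_n'(z)=\sigma_n\quad\text{for }z\ge D_n.
\end{equation}
The initial point is $x^0=\sigma_0\mathbf y_0+16\sum_{j=0}^N\mathbf z_j$. It satisfies $\|x^0\|^2\le513N$.

A \emph{slot} is a pair $(n,t)$ with $n<K$ and $t\ge4T_n$. It is \emph{open} at $x$ if
\[
A_{n,t}(x):=\big(1-\chi(y_n/\sigma_n)\big)\,\chi(z_n/\sigma_n-t/2)
\]
is nonzero. For $n<K$, \emph{pump} $n$ consists of the vectors
\[
P_{i,k}=\eta^2\sigma_nq_{i,k}\,\mathbf a_n\quad(T_n\le k<2T_n),\qquad
\mathbf a_n=\mathbf y_{n+1}+\frac1{\sqrt N}\sum_{j=n+2}^{n+N+1}\mathbf z_j.
\]
At all other times, put $P_{i,k}=0$. We define $(x^k)$ by running \eqref{alg} with $g=0$ and with $\nabla f_i(x^k)$ replaced by
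\begin{equation}\label{prescribed}
\Gamma_{i,k}=\frac1m\nabla f(x^k)+\eta\sum_{(n,t)}\sigma_nA_{n,t}(x^k)(\mathbf e_{n,t,i}-\mathbf e_{n,t,i+1})-P_{i,k}.
\end{equation}
The sum converges, since at most two slots are open for each $n$. The point $x^k$ depends only on $i_1,\dots,i_{k-1}$.

Summing \eqref{alg} gives, for $0\le j\le k$,
\begin{equation}\label{summed}
x^k=x^j-\sum_{l=j}^{k-1}G^l-(\theta-1)(G^{k-1}-G^{j-1}).
\end{equation}
Consequently, for $j\ge1$, the weight of $\Gamma_{i_j,j}$ in $x^0-x^k$ is
\begin{equation}\label{weights}
0\ \text{ if }k\le j,\qquad k-j+\theta-1\ \text{ if }j<k\le j+\nu_j,\qquad\nu_j\ \text{ if }k>j+\nu_j.
\end{equation}
In particular, the weight is at least $1$ whenever $k>j$.

By (G1), pump $n$ does not contribute to $G^l$ for $l\ge3T_n-1$. By \eqref{weights} and (G2), its total contribution to $x^k$ for $k\ge3T_n$ is
\begin{equation}\label{gain}
\omega_n\mathbf a_n,\qquad\omega_n=\eta^2\sigma_n\sum_{j=T_n}^{2T_n-1}\nu_jq_{i_j,j}\ge\tfrac12\mu\eta^2D_n.
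\end{equation}

\medskip\noindent\textbf{Step 3: the clocks are high.}
Let $k$ be in stage $n$. We claim that
\begin{equation}\label{high}
z_j^k\ge3D_n\quad\text{if }j=n<K,\quad\text{or if }n=K\text{ and }n\le j\le n+N/2.
\end{equation}
In both cases, every pump that acts on $z_j$ has number less than $n$. By \eqref{gain}, each of them has made a positive contribution.

If $j\le N$, then $n\le N$, so $z_j^0=16\ge8D_n$. If $j>N$, all pumps $n'$ with $j-N-1\le n'\le n-2$ act on $z_j$. There are $N+n-j\ge N/2$ of them, and each has $D_{n'}\ge D_n/4$. Together they contribute at least
\[
\frac N2\cdot\frac1{\sqrt N}\cdot\frac{\mu\eta^2D_n}{8}\ge8D_n.
\]
By \eqref{slope} and \eqref{summed}, the terms $\nabla f/m$ have lowered $z_j$ by at most $(k+\theta-1)\sigma_n\le5D_n$. This proves \eqref{high}.

\medskip\noindent\textbf{Step 4: the slots.}
We prove two facts.

\smallskip
\emph{(S1) At every time $k$ in a stage $n<K$, some slot has $A_{n,t}(x^k)=1$.}

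We have $y_0^k=\sigma_0$. For $n\ge1$, we have $y_n^k=\omega_{n-1}\ge\sigma_n$ by \eqref{gain} and \eqref{Tlarge}. So the first factor of $A_{n,t}$ is $1$. By \eqref{high}, $z_n^k/\sigma_n\ge3T_n$. An integer $t$ nearest to $2z_n^k/\sigma_n$ makes the second factor $1$ as well.

\smallskip
\emph{(S2) Along a run, each slot is open at no more than one time.}

Suppose that $(n,t)$ is open at times $k<k'$. Let $k_0=3T_{n-2}$ if $n\ge2$, and $k_0=0$ otherwise. Only pumps with number at most $n-2$ act on $z_n$. Hence the $z_n$-entry of $G^l$ lies in $[0,\sigma_n]$ for all $l\ge k_0-1$. By \eqref{summed} and openness at time $k'$,
\begin{equation}\label{above}
z_n^j\ge z_n^{k'}-(\theta-1)\sigma_n\ge(2T_n-\theta)\sigma_n\ge D_n\qquad(k_0\le j\le k').
\end{equation}

Next, all vectors stored in $G^l$ for $l\ge k-1$ were computed at times at least $k_0$. This is trivial for $n\le1$. For $n\ge2$, openness gives $y_n^k\ne0$, so $k>T_{n-1}=4T_{n-2}$, and the claim follows from (G1).

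By \eqref{above} and \eqref{slope}, the $z_n$-entry of $G^l$ therefore equals $\sigma_n$ for $k-1\le l<k'$. Thus $z_n^k-z_n^{k'}=(k'-k)\sigma_n\ge\sigma_n$. But the values of $z_n$ at which the slot is open lie in an interval of length $2\sigma_n/3$. This contradiction proves (S2).

\medskip\noindent\textbf{Step 5: different histories give separated points.}
A \emph{history of time} $k\ge1$ is a prefix $w=(i_1,\dots,i_{k-1})$ of a good sequence. Write $x(w)$ for the corresponding point $x^k$. We claim that, if the time of $w$ lies in a stage $n<K$, then
\begin{equation}\label{sep}
\|x(w)-x(w')\|\ge\eta\sigma_n\qquad\text{for every history }w'\ne w.
\end{equation}

Extend $w$ and $w'$ to good sequences. Let the longest common prefix of $w$ and $w'$ have time $j$, in stage $n'\le n$. Both runs pass through the same point $x^j$. By (S1), there is a slot with $A_{n',t}(x^j)=1$. By (S2), on either run this slot is open only at time $j$. So, by \eqref{prescribed} and \eqref{weights}, its block of records is zero up to time $j$. At each later time the block has the form
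\[
-s\,\eta\sigma_{n'}(\mathbf e_{n',t,i_j}-\mathbf e_{n',t,i_j+1})\qquad\text{with }s\ge1.
\]
One of $w,w'$ continues the common prefix with some index $i$, and its point has $\zeta_{n',t,i}\le-\eta\sigma_{n'}$. The other stops at time $j$ or continues with a different index, and its point has $\zeta_{n',t,i}\ge0$. Since $\sigma_{n'}\ge\sigma_n$, this proves \eqref{sep}.

All records vanish at $x^0$. The same argument with $j=1$ therefore gives $\|x(w)-x^0\|\ge\eta\sigma_n$ whenever $w$ is nonempty.

\medskip\noindent\textbf{Step 6: the components.}
With $S(s)=s\chi(s)$, define
\[
R_i(x)=\eta\sum_{(n,t)}\sigma_n^2A_{n,t}(x)\,S(\zeta_{n,t,i}/\sigma_n).
\]
Each term has Hessian of norm $O(\eta)$, with a constant that depends only on $\chi$. For each $n$, at most two terms are nonzero near any point. Different values of $n$ involve disjoint sets of coordinates. The series in $n$ and its gradient converge uniformly, because $\sum_n\sigma_n<\infty$. Hence $\nabla R_i$ is $O(\eta)$-Lipschitz.

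If a slot is closed at $x^k$, then $A_{n,t}$ and its gradient vanish there, because $A_{n,t}\ge0$. If it is open, then its records vanish at $x^k$ by (S2). Since $S(0)=0$ and $S'(0)=1$, we obtain
\begin{equation}\label{gradR}
\nabla R_i(x^k)=\eta\sum_{(n,t)}\sigma_nA_{n,t}(x^k)\,\mathbf e_{n,t,i}.
\end{equation}

Call a history $w$ \emph{active} if its time $k$ lies in $[T_n,2T_n)$ for some $n<K$. It determines the vectors $P_i(w):=P_{i,k}$. Put $\rho_w=\eta\sigma_n$ and
\[
J_i(x)=\sum_{w\text{ active}}\langle P_i(w),x-x(w)\rangle\,\chi\big(\|x-x(w)\|/\rho_w\big).
\]
Each term is smooth and is supported in the closed ball of radius $\rho_w/3$ around $x(w)$. Its Hessian has norm $O(\|P_i(w)\|/\rho_w)=O(\eta)$. By Step 5, these balls are pairwise disjoint, and none contains $x^0$ or the point of another history. Each stage has finitely many histories and $\sigma_n\to0$, so the series and its gradient converge uniformly. Hence $\nabla J_i$ is $O(\eta)$-Lipschitz, and
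\begin{equation}\label{gradJ}
\nabla J_i(x^k)=P_{i,k}\qquad\text{for all }k\ge0\text{ on every good run}.
\end{equation}

Finally, set
\[
f_i=\frac1mf+R_i-R_{i+1}-J_i,\qquad g=0.
\]
These functions are deterministic. Their sum is $f$, because $\sum_iP_i(w)=0$. Each $\nabla f_i$ is $C_1\eta$-Lipschitz for a constant $C_1$ that depends only on $\chi$, and $C_1\eta\le L/m$. So the problem is admissible. By \eqref{gradR} and \eqref{gradJ}, we have $\nabla f_i(x^k)=\Gamma_{i,k}$. By induction on $k$, algorithm \eqref{alg} follows the prescribed run on every good sequence.

\medskip\noindent\textbf{Step 7: the rates.}
By \eqref{slope}, $\varphi_n(3D_n)\ge2\sigma_nD_n$. If $k\ge T$ lies in stage $n$, then $T_n\le k<4T_n$, and so
\begin{equation}\label{value}
\sigma_nD_n=\frac{4^{n/N}}{T_n}\ge\frac1k\Big(\frac{k}{4T}\Big)^{1/N}.
\end{equation}

For (i), take $K=\infty$. By \eqref{high}, throughout stage $n$ we have $\|x^k\|\ge3D_n$ and $F(x^k)\ge2\sigma_nD_n$. In particular, $F(x^k)\ge2/T$ for $k<T$. Since $D_n\to\infty$ and $1/N\ge c\lambda^4$, part (i) follows from \eqref{value}.

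For (ii), take $\delta=1/2$. If $k\ge T$, let $K$ be the stage of $k$. By \eqref{high}, at least $N/2$ clocks contribute $2\sigma_KD_K$ or more each to $F(x^k)$ on good sequences. Rescaling by $\|x^0\|$ and taking expectations gives
\begin{equation}\label{final}
\cE_k(1)\ge\frac1{1026\,k}\Big(\frac k{4T}\Big)^{1/N}.
\end{equation}
For any $k\ge1$ and any rule, the scalar problem $f_i=0$, $g(x)=|x|/(2k)$, $x^0=1$ has $x^k=1/2$. Hence
\begin{equation}\label{trivial}
\cE_k(1)\ge\frac1{4k},
\end{equation}
and \eqref{final} also holds for $k<T$. Lastly, $(4T)^{1/N}\le4T_*N^{1/N}\le8T_*$, which does not depend on $\lambda$. Undoing the normalization proves (ii). \qed

\subsection*{Proof of Lemma \ref{le-lyap}}
Assume $L\le1/2$, and write $\|U\|_2=(\EE\|U\|^2)^{1/2}$ for a random vector $U$. Let
\[
e^k=\nabla f(x^k)-v^k,\qquad p_{i,k}=\nabla f_i(x^{k+1})-\nabla f_i(x^k).
\]
Then $e^0=0$ and, for $k\ge1$,
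\begin{equation}\label{err}
e^k=\sum_id_{i,k}-\theta d_{i_k,k},\qquad d_{i,k+1}=\one\{i_k\ne i\}d_{i,k}+p_{i,k}.
\end{equation}
Since $d_{i,1}=p_{i,0}$, we have $d_{i,k}=\sum_{j<k}\one\{b_{i,j}>k-1-j\}p_{i,j}$. The vector $p_{i,j}$ is $\cF_j$-measurable. So (M1) and the Cauchy--Schwarz inequality give
\[
\|d_{i,k}\|_2\le CL\sum_{j<k}\varrho^{k-1-j}\|\Delta^j\|_2\le CL\sqrt{Q_{k-1}}.
\]
Moreover, $d_{i,k}$ is $\cF_{k-1}$-measurable, and $\EE(b_{i,k-1}^2\mid\cF_{k-1})\le C$ by (M1). Therefore
\begin{equation}\label{errbound}
\|e^k\|_2+\|E_k\|_2\le CL\sqrt{Q_{k-1}}.
\end{equation}
The gradient of $h_k$ is $CL$-Lipschitz, so $|H_{h_k}(x)|\le CL\|x\|^2$. With \eqref{errbound}, this proves \eqref{lyap-b}.

\medskip\noindent\textbf{Proof of \eqref{lyap-a}.}
We have $-\Delta^k-v^k\in\partial g(x^{k+1})$. The subgradient inequality at $x^k$ and the descent lemma for $f$ give
\[
F(x^{k+1})-F(x^k)\le\langle e^k,\Delta^k\rangle-(1-\tfrac L2)\|\Delta^k\|^2\le\tfrac12\|e^k\|^2-\tfrac14\|\Delta^k\|^2.
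\]
Using $Q_k=\varrho Q_{k-1}+\EE\|\Delta^k\|^2$ and \eqref{errbound}, we get, for small $L$,
\[
W_k-W_{k+1}\ge\tfrac18\EE\|\Delta^k\|^2+\Big(\frac{1-\varrho}8-CL^2\Big)Q_{k-1}\ge\frac{1-\varrho}{16}Q_k.
\]

\medskip\noindent\textbf{Proof of \eqref{lyap-c}.}
The subgradient inequality at $0$ and the descent lemma give
\[
F(x^{k+1})+H_f(x^k)\le\langle e^k-\Delta^k,x^{k+1}\rangle+\tfrac L2\|\Delta^k\|^2.
\]
Hence, for all $k\ge0$,
\begin{equation}\label{dist}
F(x^{k+1})+H_f(x^k)+\tfrac12\|x^{k+1}\|^2-\tfrac12\|x^k\|^2\le\langle e^k,x^{k+1}\rangle.
\end{equation}

Let $k\ge1$. We have $b_{i_k,k-1}=1$, and $b_{i,k}=b_{i,k-1}-1$ for $i\ne i_k$. So \eqref{err} yields the pathwise identity
\[
e^k=E_k-E_{k+1}+\sum_i(b_{i,k}-\theta)p_{i,k}.
\]
Put $U_i=\langle p_{i,k},x^k\rangle$. Then
\begin{equation}\label{split}
\langle e^k,x^{k+1}\rangle=\langle E_k,x^k\rangle-\langle E_{k+1},x^{k+1}\rangle+\langle e^k+E_{k+1},\Delta^k\rangle+\sum_i(b_{i,k}-\theta)U_i.
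\end{equation}
By \eqref{errbound}, the third term has expectation at most $CQ_k$. We split the expectation of the last term into products of means and covariances.

\smallskip
\emph{The means.} For any differentiable $h$,
\[
H_h(x^{k+1})-H_h(x^k)-\langle\nabla h(x^{k+1})-\nabla h(x^k),x^k\rangle
=h(x^k)-h(x^{k+1})+\langle\nabla h(x^{k+1}),\Delta^k\rangle.
\]
For $h=h_{k+1}$, the right side is at most $C\|\Delta^k\|^2$ in absolute value. By (M3), $h_{k+1}-h_k=s_kf$ for a number $s_k$, and $s_k\ge-1$ by \eqref{wait}. Convexity of $f$ gives $H_f\ge0$, so $H_{h_{k+1}}\ge H_{h_k}-H_f$. Therefore
\begin{equation}\label{means}
\sum_i(\EE b_{i,k}-\theta)\EE U_i\le\EE\big[H_{h_{k+1}}(x^{k+1})-H_{h_k}(x^k)+H_f(x^k)\big]+CQ_k.
\end{equation}

\smallskip
\emph{The covariances.} We show that
\begin{equation}\label{cov}
|\operatorname{Cov}(b_{i,k},U_i)|\le CQ_k+C\kappa X_k\sqrt{Q_k}.
\end{equation}
The variable $U_i$ is $\cF_k$-measurable. Under E.1, $b_{i,k}$ is independent of $\cF_k$, so the covariance is zero.

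In general, for $1\le s\le k$, let $M_s=\EE(b_{i,k}\mid\cF_s)-\EE(b_{i,k}\mid\cF_{s-1})$. By (M2), $|M_s|\le C\varrho^{2(k-s)}$. Start the exact proximal gradient method at $\hat x^s=x^s$, so that $\hat x^{j+1}=\prox_g[\hat x^j-\nabla f(\hat x^j)]$. Put
\[
\hat p_s=\nabla f_i(\hat x^{k+1})-\nabla f_i(\hat x^k),\qquad\hat U_s=\langle\hat p_s,x^s\rangle.
\]
Since $\hat U_s$ is $\cF_{s-1}$-measurable,
\begin{equation}\label{covsum}
\operatorname{Cov}(b_{i,k},U_i)=\sum_{s=1}^k\EE\big[M_s(U_i-\hat U_s)\big].
\end{equation}
The maps $\prox_g$ and $x\mapsto x-\nabla f(x)$ are nonexpansive. Hence $\|x^j-\hat x^j\|\le\sum_{l=s}^{j-1}\|e^l\|$. With \eqref{errbound} and $Q_l\le\varrho^{l-k}Q_k$ for $l\le k$, this gives
\[
\|p_{i,k}-\hat p_s\|_2\le CL^2\varrho^{-(k-s)/2}\sqrt{Q_k},\qquad
\|x^k-x^s\|_2\le C\varrho^{-(k-s)/2}\sqrt{Q_k}.
\]
Now $U_i-\hat U_s=\langle p_{i,k},x^k-x^s\rangle+\langle p_{i,k}-\hat p_s,x^s\rangle$ and $\|x^s\|_2\le X_k+\|x^k-x^s\|_2$. Thus
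\[
\EE|U_i-\hat U_s|\le C\varrho^{-(k-s)}\big(Q_k+L^2X_k\sqrt{Q_k}\big).
\]
Summing the geometric series in \eqref{covsum} proves \eqref{cov}.

Finally, take expectations in \eqref{dist} and insert \eqref{split}, \eqref{means} and \eqref{cov}. The terms $H_f(x^k)$ cancel. Adding $Q_k/8$ to both sides gives \eqref{lyap-c}. \qed

\subsection*{Proof of Theorem \ref{th-upper}}
Normalize as in Lemma \ref{le-lyap}, with $\|x^0\|\le1$. By \eqref{lyap-a}, \eqref{lyap-c} and Young's inequality, there is a constant $C_2\ge1$ such that
\[
V_{k+1}-V_k+W_{k+1}\le(C_2+k)(W_k-W_{k+1})+C\kappa^2X_k^2/k.
\]
Let $\Psi_k=V_k+(C_2+k)W_k$. For small $L$, \eqref{lyap-b} gives $V_k+W_k\ge X_k^2/4$. Therefore
\[
\Psi_k\ge\tfrac14X_k^2+kW_k,\qquad\Psi_{k+1}\le(1+C\kappa^2/k)\Psi_k.
\]
Inequality \eqref{dist} at $k=0$ gives $F(x^1)+\frac12\|x^1\|^2\le\frac12$. So $Q_0\le4$ and $\Psi_1\le C$. It follows that
\[
k\,\EE F(x^k)\le\Psi_k\le C\exp\big(C\kappa^2(1+\log k)\big)\le Ck^{C\kappa^2}.
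\]
Undoing the normalization turns $\kappa^2$ into $(\gamma L)^4$, or leaves it equal to $0$ under E.1. This proves both upper bounds. The lower bound is \eqref{trivial}. \qed

\subsection*{Proof of Theorem \ref{th-iff}}
If the indices are i.i.d.\ and the waiting times are finite, then every index has positive probability. So (a) implies (b) by Theorem \ref{th-upper}. Clearly (b) implies (c). If (a) fails, the rule is ergodic and dependent. Theorem \ref{th-lower}(ii) then gives $k\,\cE_k(\gamma)\to\infty$ for every $\gamma>0$, so (c) fails. \qed

\subsection*{Proof of Theorem \ref{th-tuned}}
For $0<\gamma\le1/L$, put $s=\gamma L(\log k)^{1/4}$. For an ergodic dependent rule, Theorem \ref{th-lower}(ii) gives
\[
\cE_k(\gamma)\ge\frac{L(\log k)^{1/4}}k\cdot\frac{c\,e^{cs^4}}s.
\]
The last factor has a positive infimum over $s>0$, which proves the lower bound. Rules E.2 and E.3 are also mixing. For the upper bound, apply Theorem \ref{th-upper} with $\gamma=c/(L(\log k)^{1/4})$, where $c\le1$ is small enough. The factor $k^{C(\gamma L)^4}$ is then a constant. \qed

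\end{document}
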